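# A REFLECTION PROOF OF CONVERGENCE FOR THE BREGMAN ITERATION IN TOTAL VARIATION-BASED IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Osher, Burger, Goldfarb, Xu, and Yin for iterative total variation regularization. The setting is theirs: a linear operator, a quadratic fitting term, and coercivity of the sum of the two functionals. Suppose that the fitting term has a minimizer of bounded variation. One inequality, evaluated at this minimizer, gives the decay of the residual. The same inequality, evaluated at the reflection of the current iterate through the minimizer, bounds the total variation of the iterate. The argument also gives semiconvergence for noisy data. It extends to even convex fitting terms for exact data, provided that the iterates exist.

**Key words.** iterative regularization, total variation, Bregman distances, discrepancy principle

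**AMS subject classifications.** 47A52, 65J22, 68U10

## 1. Introduction

The purpose of this note is to simplify the convergence analysis of the Bregman iteration. The underlying problem is to recover an image $u$ from data $f\approx Ku$, where $K$ is a linear operator such as the identity or a blur. The model of Rudin, Osher, and Fatemi [15] does this by minimizing $J(u)+H(u,f)$, where

$$
J(u)=|u|_{BV},\qquad H(u,f)=\frac{\lambda}{2}\|Ku-f\|^2 .
$$

Osher, Burger, Goldfarb, Xu, and Yin [13] proposed to repeat the minimization, replacing $J$ at each step by its Bregman distance [5] to the previous iterate. See [3] for a survey of later developments.

The main convergence theorem for the resulting sequence $u_k$ is [13, Theorem 3.3]. If $J(u)+\|Ku\|$ is an equivalent norm on $BV(\Omega)$ and $\tilde u\in BV(\Omega)$ minimizes $H(\cdot,f)$, then

$$
H(u_k,f)\le H(\tilde u,f)+\frac{J(\tilde u)}{k},
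$$

and subsequences of $u_k$ converge weak-* to minimizers. The residual estimate comes from a telescoping sum. The harder part is the bound on $J(u_k)$ that gives compactness.

In [13] the bound $J(u_k)\le 5J(\tilde u)$ is obtained for $K\tilde u=f$ by summation by parts and an estimate of the resulting cross terms. Frick and Scherzer [8] work with the dual proximal point method and use an inequality of Güler [9]. The shortest earlier argument known to us expands the current subgradient into all past residuals and estimates them one at a time [4, 12].

We show that no separate estimate is needed. The inequality that gives the decay of the residual already contains the bound $J(u_k)\le 2J(\tilde u)$, which appears when it is evaluated at the point

$$
2\tilde u-u_k .
$$

The proof consists of Proposition 3.2 and Theorem 3.3, with the existence of the iterates shown in Proposition 3.1. The same point gives the results for noisy data, [13, Theorems 3.5 and 3.6]. From the literature we use only standard facts about $BV(\Omega)$, stated in section 2.1. Earlier proofs are compared with this one in section 3.5.

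## 2. Using tangents and reflection

### 2.1. The procedure

Let $\Omega\subset\mathbb R^2$ be bounded and open, let $\mathcal H$ be a real Hilbert space, and let $K:L^2(\Omega)\to\mathcal H$ be bounded and linear. Fix $\lambda>0$ and $f\in\mathcal H$. We write $H(u)$ for $H(u,f)$ when the data are fixed. Throughout, we assume that $BV(\Omega)\subset L^2(\Omega)$ and

$$
\|u\|_{L^2}\le C\,\big(J(u)+\|Ku\|\big)\qquad\text{for all }u\in BV(\Omega). \tag{2.1}
$$

This is the equivalence of norms on which [13, section 3] rests.

Condition (2.1) holds if $\Omega$ is connected with Lipschitz boundary and $K1\neq0$. Indeed, if $c$ is the mean of $u$, the Poincaré inequality [1, section 3.4] gives $\|u-c\|_{L^2}\le C'J(u)$, and $|c|\,\|K1\|\le\|Ku\|+\|K\|\,\|u-c\|_{L^2}$. The kernel condition in [13] mentions continuous functions, but it is the constants that matter: if $K1=0$, arbitrary constants can be added to the iterates.

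We recall three facts from [1, section 3.1]:

- A sequence converges weak-* in $BV(\Omega)$ if and only if it converges in $L^1(\Omega)$ and has bounded total variation.
- A bounded sequence in $BV(\Omega)$ has a subsequence converging in $L^1_{\rm loc}(\Omega)$.
- $J$ is lower semicontinuous under convergence in $L^1_{\rm loc}(\Omega)$.

An $L^2$ bound upgrades convergence in $L^1_{\rm loc}$ to convergence in $L^1(\Omega)$ and weak convergence in $L^2(\Omega)$. Hence (2.1) gives the following compactness property.

**(C)** *If $J(v_n)+\|Kv_n\|$ is bounded, then $v_n$ has a weak-\* convergent subsequence in $BV(\Omega)$. Along any such subsequence, with limit $v$, we have $Kv_n\rightharpoonup Kv$ in $\mathcal H$ and $J(v)\le\liminf J(v_n)$.*

**Algorithm 1** ([13]). Set $u_0=0$ and $p_0=0$. For $k=1,2,\dots$:

- choose a minimizer $u_k\in BV(\Omega)$ of
$$Q_k(u)=H(u)+J(u)-J(u_{k-1})-\langle p_{k-1},u-u_{k-1}\rangle;$$
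- set $p_k=p_{k-1}-\nabla H(u_k)$, where $\nabla H(u)=\lambda K^*(Ku-f)$.

All results below hold for every choice of the minimizers.

### 2.2. The geometric idea

The subgradient $p_k$ defines an affine function $T_k$ that lies below $J$ and touches it at $u_k$. We shall see that $T_k$ is nonnegative at every image that fits the data at least as well as $u_k$. These images form a set that is symmetric about $\tilde u$. An affine function that is nonnegative on a symmetric set is, on that set, at most twice its value at the center. Hence $J(u_k)=T_k(u_k)\le 2T_k(\tilde u)\le 2J(\tilde u)$.

## 3. Analysis of the iteration

### 3.1. Tangents and Bregman distances

Define

$$
T_k(u)=J(u_k)+\langle p_k,u-u_k\rangle .
$$

Then $T_0=0$ and $T_k(u_k)=J(u_k)$. The inclusion $p_k\in\partial J(u_k)$ means that $T_k\le J$. The gap between the two is the Bregman distance,

$$
D^{p_k}(u,u_k)=J(u)-T_k(u).
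$$

### 3.2. Existence of the iterates

The following standard result is included for completeness.

**Proposition 3.1.** *Algorithm 1 is well defined, and $T_k\le J$ for all $k\geq 0$.*

*Proof.* The case $k=0$ is clear. The update can be written as

$$
p_k=\lambda K^*r_k,\qquad r_k=r_{k-1}+f-Ku_k,\qquad r_0=0. \tag{3.1}
$$

Up to an additive constant, $Q_k(u)$ therefore equals $J(u)+\frac\lambda2\|Ku-f-r_{k-1}\|^2$, which has a minimizer by (C). For any minimizer $u_k$, any $u\in BV(\Omega)$, and $0<t\le1$, the convexity of $J$ gives

$$
0\le\frac{Q_k(u_k+t(u-u_k))-Q_k(u_k)}{t}\le J(u)-T_k(u)+\frac{\lambda t}{2}\|K(u-u_k)\|^2 .
$$

Let $t\to0$. $\square$

### 3.3. Convergence analysis

The next proposition restates the monotonicity properties of [13, Proposition 3.2] (see also [6]) in terms of tangents. It is essential for us that the point $u$ is arbitrary.

**Proposition 3.2.** *The sequence $H(u_k)$ is nonincreasing, and for all $k\ge1$ and $u\in BV(\Omega)$,*

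$$
k\,\big[H(u_k)-H(u)\big]\le T_k(u)\le J(u). \tag{3.2}
$$

*Proof.* The affine function $T_k-T_{k-1}$ has slope $-\nabla H(u_k)$. Its value at $u_k$ is $d_k:=J(u_k)-T_{k-1}(u_k)\ge0$. Since $H$ is convex,

$$
T_k(u)-T_{k-1}(u)=d_k-\langle\nabla H(u_k),u-u_k\rangle\ge d_k+H(u_k)-H(u). \tag{3.3}
$$

At $u=u_{k-1}$ the left side is $T_k(u_{k-1})-J(u_{k-1})\le0$, so $H(u_k)\le H(u_{k-1})$. Summing (3.3) and using this monotonicity, we get

$$
T_k(u)-T_m(u)\ge(k-m)\big[H(u_k)-H(u)\big],\qquad 0\le m\le k. \tag{3.4}
$$

The case $m=0$, together with $T_k\le J$, is (3.2). $\square$

**Theorem 3.3 (exact data).** *Let $\tilde u\in BV(\Omega)$ minimize $H(\cdot,f)$. Then for all $k\ge1$,*

$$
H(u_k,f)\le H(\tilde u,f)+\frac{J(\tilde u)}{k},\qquad J(u_k)\le 2J(\tilde u). \tag{3.5}
$$

*The sequence $u_k$ has a weak-\* convergent subsequence in $BV(\Omega)$. The limit $u$ of every such subsequence satisfies $Ku=K\tilde u$, and hence $Ku=f$ if this equation has a solution. If $\tilde u$ is its unique solution, then the whole sequence converges weak-\* to $\tilde u$.*

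*Proof.* The first estimate is (3.2) at $u=\tilde u$. Since $\tilde u$ minimizes the quadratic $H$,

$$
H(\tilde u+z)=H(\tilde u)+\tfrac\lambda2\|Kz\|^2\qquad\text{for all }z\in BV(\Omega). \tag{3.6}
$$

The reflected point $w_k=2\tilde u-u_k$ therefore satisfies $H(w_k)=H(u_k)$, and (3.2) at $u=w_k$ reads $T_k(w_k)\ge0$. As $T_k$ is affine,

$$
J(u_k)=T_k(u_k)=2T_k(\tilde u)-T_k(w_k)\le 2J(\tilde u).
$$

By (3.5) and (3.6), $Ku_k\to K\tilde u$. So (C) applies to every subsequence of $u_k$, and every limit satisfies $Ku=K\tilde u$. If $Ku=f$ is solvable, then $\min H=0$ because $BV(\Omega)$ is dense in $L^2(\Omega)$, and so $K\tilde u=f$. If the solution is unique, every subsequence has a further subsequence converging to $\tilde u$, so the whole sequence converges. $\square$

The statement in [13] concludes $Ku=f$ without mentioning solvability. Solvability is of course necessary for that conclusion, and the proof given there assumes $f=K\tilde u$ at this step. In that case (3.5) gives $\|Ku_k-f\|\le\sqrt{2J(\tilde u)/(\lambda k)}$. This is [13, Corollary 3.4], where the fitting term has weight $\lambda$ instead of $\lambda/2$.

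For noisy data the reflected point has a slightly different residual, and we keep track of the difference.

**Theorem 3.4 (noisy data).** *Let $\tilde u\in BV(\Omega)$ satisfy $H(\tilde u,f)\le\delta^2$. Then for all $k\ge1$,*

$$
H(u_k,f)\le\delta^2+\frac{J(\tilde u)}{k},\qquad J(u_k)\le 3J(\tilde u)+9k\delta^2. \tag{3.7}
$$

*As long as $H(u_k,f)>\delta^2$, we also have*

$$
D^{p_k}(\tilde u,u_k)+D^{p_{k-1}}(u_k,u_{k-1})<D^{p_{k-1}}(\tilde u,u_{k-1}).
$$

*Proof.* The first estimate is (3.2) at $u=\tilde u$, and the last is (3.3) at $u=\tilde u$. For $w_k=2\tilde u-u_k$, inequality (3.2) gives

$$
J(u_k)=2T_k(\tilde u)-T_k(w_k)\le 2J(\tilde u)+k\big[H(w_k)-H(u_k)\big]. \tag{3.8}
$$

Since $Kw_k-f=2(K\tilde u-f)-(Ku_k-f)$, we have $H(w_k)\le8\delta^2+2H(u_k)$. Insert this in (3.8) and use $kH(u_k)\le k\delta^2+J(\tilde u)$. $\square$

Now let $g=K\tilde u$ with $\tilde u\in BV(\Omega)$. For each $\delta>0$, let $f^\delta$ be data with $H(\tilde u,f^\delta)\le\delta^2$, and let $u_k^\delta$ be the corresponding iterates. For fixed $\tau>1$, the discrepancy principle of [13] selects

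$$
k_*(\delta)=\max\{k\ge1 \mid H(u_k^\delta,f^\delta)\ge\tau\delta^2\},
$$

where we put $k_*(\delta)=0$ if the set is empty. By (3.7) this index is finite, and

$$
(\tau-1)\,\delta^2\,k_*(\delta)\le J(\tilde u). \tag{3.9}
$$

**Theorem 3.5 (semiconvergence).** *In this setting,*

$$
J\big(u^\delta_{k_*(\delta)}\big)\le\Big(3+\frac{9}{\tau-1}\Big)J(\tilde u).
$$

*Every sequence $\delta_\ell\to0$ has a subsequence along which the stopped iterates converge weak-\* in $BV(\Omega)$. If the set $\{k_*(\delta)\}_{\delta>0}$ is unbounded, every such limit solves $Ku=g$.*

*Proof.* The bound follows from (3.7) and (3.9). By monotonicity of the residual, $\|Ku^\delta_k-f^\delta\|\le\|f^\delta\|$. Since $f^\delta\to g$ as $\delta\to0$, property (C) applies. If $k_*(\delta_\ell)\to\infty$, the first estimate in (3.7) shows that $Ku^{\delta_\ell}_{k_*(\delta_\ell)}\to g$, so every limit solves $Ku=g$. By Lemma 3.6 below, this is always the case when the set of stopping indices is unbounded. $\square$

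This is [13, Theorem 3.6], where the printed hypothesis $K\tilde u=f$ should read $K\tilde u=g$. (Taken literally, it is the special case $f^\delta=g$.) The proof in [13] treats only sequences with $k_*(\delta_\ell)\to\infty$. The following lemma closes the gap between that condition and the stated one, and it is used nowhere else. Its first step is the usual nonexpansiveness argument for proximal maps [14].

**Lemma 3.6.** *Either $k_*(\delta)\to\infty$ as $\delta\to0$, or $\{k_*(\delta)\}_{\delta>0}$ is bounded.*

*Proof.* We omit the superscript $\delta$ on the iterates, and mark with a bar those for the exact data $g$. With $r_k$ as in (3.1), put

$$a_k=r_k-\bar r_k,\qquad b_k=K(u_k-\bar u_k).$$

Then $a_k+b_k=a_{k-1}+f^\delta-g$, and

$$
\lambda\langle a_k,b_k\rangle=D^{p_k}(\bar u_k,u_k)+D^{\bar p_k}(u_k,\bar u_k)\ge0 .
$$

Hence $\|a_k\|^2+\|b_k\|^2\le(\|a_{k-1}\|+\|f^\delta-g\|)^2$. By induction,

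$$
\|a_k\|^2+\|b_k\|^2\le k^2\|f^\delta-g\|^2\le\frac{2k^2\delta^2}{\lambda},
\qquad\text{and so}\qquad D^{p_k}(\bar u_k,u_k)\le k^2\delta^2 .
$$

Suppose that $k_*(\delta)$ does not tend to infinity. Then there are $m\ge1$ and a sequence $\delta_\ell\to0$ with $k_*(\delta_\ell)=m-1$. Along this sequence $Ku_m\to g$ and $b_m\to0$, so $K\bar u_m=g$.

Now let $\delta$ be arbitrary and suppose that $k=k_*(\delta)>m$. Since $H(\bar u_m,f^\delta)\le\delta^2$, inequality (3.4) at $u=\bar u_m$ gives

$$
(k-m)(\tau-1)\delta^2\le T_k(\bar u_m)-T_m(\bar u_m)\le D^{p_m}(\bar u_m,u_m)\le m^2\delta^2 .
$$

Thus $k_*(\delta)\le m+m^2/(\tau-1)$ for every $\delta>0$. $\square$

### 3.4. Extensions

We record two further uses of the reflected point. The first recovers a sharpening of Theorem 3.3 that is due, for solvable equations, to Frick and Scherzer [8].

**Proposition 3.7.** *Under the assumptions of Theorem 3.3, $J(u_k)$ converges to the least value of $J$ among the minimizers of $H(\cdot,f)$. Every weak-\* subsequential limit attains this value.*

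*Proof.* Let $\tilde u\in BV(\Omega)$ be any minimizer. By (3.3), $T_k(\tilde u)$ is nondecreasing, with a limit $L\le J(\tilde u)$. For $m\le k$, inequality (3.4) gives $T_k(w_k)\ge T_m(w_k)$. Therefore

$$
J(u_k)\le2T_k(\tilde u)-T_m(w_k)=2T_k(\tilde u)-T_m(\tilde u)+\lambda\langle r_m,Ku_k-K\tilde u\rangle .
$$

Letting first $k\to\infty$ and then $m\to\infty$, we obtain $\limsup J(u_k)\le L\le J(\tilde u)$. On the other hand, every subsequence has a further subsequence that converges to a minimizer $u$, and along it $J(u)\le\liminf J(u_k)$. Both claims follow. $\square$

The second concerns other fitting terms, for which [13, section 3.4] leaves the boundedness of $J(u_k)$ open. We assume here that the iterates exist, which is a separate issue (cf. [11]).

**Proposition 3.8.** *Let $J$ and $H$ be nonnegative convex functionals on a real vector space, with $H$ finite. Suppose that $J(u_0)=0$, $p_0=0$, and*

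$$
p_k\in\partial J(u_k),\qquad p_{k-1}-p_k\in\partial H(u_k)\qquad\text{for }k\ge1 .
$$

*Let $J(\tilde u)<\infty$, and suppose that there are $A\ge1$ and $B\ge0$ with $H(2\tilde u-u)\le A\,H(u)+B\,H(\tilde u)$ for all $u$. Then*

$$
J(u_k)\le(A+1)J(\tilde u)+(A+B-1)\,k\,H(\tilde u).
$$

*Proof.* The proofs of (3.2) and (3.8) remain valid with $\nabla H(u_k)$ replaced by $p_{k-1}-p_k$. Insert the assumption into (3.8) and use $kH(u_k)\le kH(\tilde u)+J(\tilde u)$. $\square$

Two cases are of particular interest:

- *Even fitting terms with exact data.* Let $H(u)=h(Ku-f)$, where $h$ is finite, nonnegative, convex, and even, and let $K\tilde u=f$. Then $A=1$ and $B=0$ are admissible. If also $h(0)=0$, we get $J(u_k)\le2J(\tilde u)$, with no smoothness or growth condition on $h$.
- *Powers of a norm.* For $H(u)=\|Ku-f\|^q$, with any norm and $q\ge1$, one can take $A=2^{q-1}$ and $B=2^{2q-1}$. This includes $L^1$ fitting with noisy data.

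### 3.5. Related work

Proposition 3.2 is essentially contained in [13] and goes back to the three-point identity of Chen and Teboulle [6]. Our contribution is its evaluation at the reflected point, which we have not found in the literature.

The closest earlier argument is that of Bleyer and Leitão [4, Theorem 4.8, Step 3] and Jin and Zhong [12, (4.7)–(4.10)]. See also [2], and [10] for a predecessor in Hilbert space. It is written for nonlinear operators and uniformly convex penalties. Reduced to the present setting, with $K\tilde u=f$, it reads

$$
J(u_k)-J(\tilde u)\le\langle p_k,u_k-\tilde u\rangle
=\lambda\sum_{j=1}^k\langle f-Ku_j,\,Ku_k-f\rangle
\le\lambda\sum_{j=1}^k\|Ku_j-f\|^2 .
$$

The last sum is then bounded by telescoping Bregman distances. With care this also yields the constant 2, so we claim no novelty for the constant.

That argument needs four steps in addition to the residual estimate:

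1. the expansion of $p_k$ over all earlier iterates;
2. a Cauchy–Schwarz estimate of each cross term;
3. a second use of the monotonicity of the residuals;
4. a bound on the sum of their squares.

The proof of Theorem 3.3 replaces all four by the equality $H(2\tilde u-u_k)=H(u_k)$. It also needs no reduction to the case $f=K\tilde u$. Since the bound uses symmetry and no norm, it carries over unchanged to the even fitting terms of section 3.4.

The dual approach of [7, 8] uses Fenchel conjugates, the identification of the iteration with a proximal point method, and the estimate of [9]. It yields more than is proved here, including variable step sizes and convergence rates under source conditions. Bounded and divergent stopping indices are analyzed separately in [7, section 4].
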